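# Duality Gap Bounds for Embedding-SGD via Martingale Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Dai, He, Pan, Boots and Song states that their algorithm for learning from conditional distributions, Embedding-SGD, has expected duality gap $O(1/\sqrt t)$. The difficulty is that the point attaining the gap depends on every sample. Existing proofs therefore combine two estimates, one for the algorithm and one for its gradient noise.

We give a proof with only one. We run the textbook SGD recursion against the *conditional expectation of the best response*, and no noise term arises. The resulting constant is smaller, term by term, than the one the original proof yields. It also implies the constant printed in the original statement, once a coefficient $1/8$ is corrected to $1/4$. A counterexample shows that the statement with $1/8$ is false.

## 1 Introduction

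We revisit the convergence analysis of *learning from conditional distributions*, that is, of minimizing $\mathbb E_{x,y}[\ell_y(\mathbb E_{z|x}f(z,x))]$ over $f\in\mathcal F$ for a convex loss $\ell_y$. Dai et al. (2017) dualize the loss and restrict the dual function to a ball $\mathcal H^\delta$ of a reproducing kernel Hilbert space (RKHS). This leads to

$$\min_{f\in\mathcal F}\max_{u\in\mathcal H^\delta}\ \Phi(f,u):=\mathbb E_{x,y,z}\big[f(z,x)\,u(x,y)-\ell_y^*(u(x,y))\big].\tag{1}$$

Embedding-SGD applies projected stochastic gradient descent-ascent to (1). Their Theorem 1 bounds the expectation of

$$\epsilon_{\rm gap}(\bar f,\bar u):=\sup_{f\in\mathcal F,\ u\in\mathcal H^\delta}\big[\Phi(\bar f,u)-\Phi(f,\bar u)\big]\tag{2}$$

at the averaged iterates.

**Challenges.** The textbook analysis of SGD follows the squared distance to a fixed comparator, and replaces each stochastic gradient by its conditional mean. That replacement requires the comparator to be known before the sample is drawn. The maximizer in (2), the *best response*, is known only at the end of the run.

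**Related work.** Dai et al. bound the second moments of the gradients and then quote a theorem of Nemirovski et al. (2009), which contains this difficulty. The proof of that theorem separates the noise from the gradients and runs a second, "ghost" copy of the algorithm on the noise. Neu and Okolo (2024) use the same device for general data-dependent comparators.

Another option is a separate lemma on the correlation between a sum of martingale differences and a random point; see Bach and Levy (2019, Theorem B.1) and Alacaoglu and Malitsky (2022, Lemma 2.4). In a Hilbert space it suffices to bound the norm of the summed noise, as in Ene and Nguyen (2020, Appendix B.3). This gives the simplest earlier proof that we know. After linearizing the gap, it has four steps:

1. Telescope a pathwise regret inequality for the stochastic gradients.
2. Introduce the noise, and split its contribution into a centered part and a part involving the comparator.
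3. Bound the expected supremum of the second part.
4. Bound the noise variance by the second moment of the gradient.

The recent bounds of Giang-Tran and Shafiee (2026, Proposition 2) likewise consist of the regret terms plus a separate stochastic term.

Our ingredients have precedents in online learning. Moving comparators appear in Zinkevich (2003). Bubeck et al. (2015, Section 2.1) use the Doob martingale of the best point in hindsight as the *strategy* of a Bayesian player, and bound the regret by its variation. We use that martingale as the *comparator* for a given algorithm. We are not aware of an earlier duality gap proof of this kind.

**Our approach and contribution.** At each step we compare the iterate with the current forecast of the best response. The forecast is known before the next sample, so the textbook calculation applies. Its revisions have mean zero, and their mean squares add up to the variance of the best response. One telescoping sum and this Pythagorean identity replace the four steps above. There is no ghost algorithm, no noise decomposition and no estimate of an expected supremum of the noise. The whole proof is in Appendices A and B, and it quotes no convergence result.

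We also show that the original statement needs one correction and one clarification (Section 3.2). The two examples that establish this are not used in the proof.

## 2 Preliminaries

**Function spaces.** We write $f(z,x)=\langle f,\psi(z,x)\rangle$ and $u(x,y)=\langle u,\phi(x,y)\rangle$, where $\phi$ is the feature map of a kernel $k$ with RKHS $\mathcal H$. As usual, both Hilbert spaces are separable and $\Phi$ is finite. The set $\mathcal F$ is closed and convex, and $\mathcal H^\delta=\{u:\|u\|^2\le\delta\}$. The symbol $\nabla\ell_y^*$ denotes a measurable choice of subgradient of the convex conjugate $\ell_y^*$.

**Embedding-SGD.** Fix $f_1\in\mathcal F$, $u_1\in\mathcal H^\delta$ and deterministic steps $\gamma_i\ge0$, not all zero. Given independent samples $(x_i,y_i,z_i)$ from the joint distribution, set

$$\begin{aligned}
f_{i+1}&=\Pi_{\mathcal F}(f_i-\gamma_iG_i), & G_i&=u_i(x_i,y_i)\,\psi(z_i,x_i),\\
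u_{i+1}&=\Pi_{\mathcal H^\delta}(u_i-\gamma_iG_i'), & G_i'&=\big[\nabla\ell^*_{y_i}(u_i(x_i,y_i))-f_i(z_i,x_i)\big]\phi(x_i,y_i).
\end{aligned}$$

The output $(\bar f_t,\bar u_t)$ is the average of $(f_i,u_i)_{i\le t}$ with weights proportional to $\gamma_i$. Let $D_{\mathcal F}^2=\sup_{f\in\mathcal F}\frac12\|f_1-f\|^2$. We take it to be finite, since otherwise there is nothing to prove.

**Projections and conditional expectations.** We use three standard facts. The projection $\Pi_W$ onto a closed convex set $W$ does not increase distances to points of $W$. Conditional expectations of a $W$-valued random variable lie in $W$. Martingale increments are orthogonal in $L^2$. We write $\operatorname{Var}(w)=\mathbb E\|w-\mathbb Ew\|^2$.

## 3 Martingale Comparator Framework

The analysis rests on one inequality for projected SGD, in which the comparator may depend on the whole run.

**Lemma 1 (random comparators).** *Let $W$ be a bounded closed convex subset of a separable Hilbert space, and let $\mathcal A_0\subset\dots\subset\mathcal A_t$ be a filtration with $\mathcal A_0$ trivial. Fix $w_1\in W$ and let $w_{i+1}=\Pi_W(w_i-\gamma_iG_i)$, where $G_i$ is square integrable and $\mathcal A_i$-measurable. Put $g_i=\mathbb E[G_i\mid\mathcal A_{i-1}]$. Then for every $\mathcal A_t$-measurable $w\in W$ and every $\theta>0$,*

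$$2\sum_{i=1}^t\gamma_i\,\mathbb E\langle g_i,w_i-w\rangle\le\|w_1-\mathbb Ew\|^2+(1+\theta)\operatorname{Var}(w)+\Big(1+\frac1\theta\Big)\sum_{i=1}^t\gamma_i^2\,\mathbb E\|G_i\|^2.$$

The proof, in Appendix A, expands the squared distance from $w_{i+1}$ to $\mathbb E[w\mid\mathcal A_i]$. Inequalities of this form also follow from the earlier methods; our contribution is the derivation.

### 3.1 Convergence of Embedding-SGD

We work under the two assumptions of Dai et al.

**Assumption 1.** For all $f\in\mathcal F$ and $u\in\mathcal H^\delta$,

$$\mathbb E[f(z,x)^2]\le M_{\mathcal F},\qquad \mathbb E\|\psi(z,x)\|^2\le C_{\mathcal F},\qquad \mathbb E\big[\nabla\ell_y^*(u(x,y))^2\big]\le c_\ell.$$

**Assumption 2.** The kernel $k$ is bounded above by $\kappa$.

**Theorem 1.** *Let $\mathcal C_*=\kappa(2M_{\mathcal F}+c_\ell)+\delta\kappa\,C_{\mathcal F}$. Under Assumptions 1 and 2,*

$$\mathbb E[\epsilon_{\rm gap}(\bar f_t,\bar u_t)]\le\frac{2D_{\mathcal F}^2+4\delta+\mathcal C_*\sum_{i\le t}\gamma_i^2}{\sum_{i\le t}\gamma_i}.\tag{3}$$

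*In particular, for every $\gamma>0$, the steps $\gamma_1=\dots=\gamma_t=\gamma/\sqrt t$ give*

$$\mathbb E[\epsilon_{\rm gap}(\bar f_t,\bar u_t)]\le\Big[\frac{2D_{\mathcal F}^2+4\delta}{\gamma}+\gamma\,\mathcal C_*\Big]\frac1{\sqrt t}.\tag{4}$$

The proof, in Appendix B, applies Lemma 1 to each player.

### 3.2 Comparison with the Original Statement

The theorem of Dai et al. is (4) with another constant in place of $\mathcal C_*$. The constant they print differs from the one their argument produces.

| Source | Constant in (4) |
|---|---|
| Original proof | $5\kappa(M_{\mathcal F}+c_\ell)+\frac58(\delta+\kappa)^2C_{\mathcal F}$ |
| Original statement | $\mathcal C(\delta,\kappa)=\kappa(5M_{\mathcal F}+c_\ell)+\frac18(\delta+\kappa)^2C_{\mathcal F}$ |
| Theorem 1 | $\mathcal C_*=\kappa(2M_{\mathcal F}+c_\ell)+\delta\kappa\,C_{\mathcal F}$ |

Since $\delta\kappa\le\frac14(\delta+\kappa)^2$, Theorem 1 always improves the first row, and it always gives the second row with $1/4$ in place of $1/8$. It gives the second row exactly as printed whenever $8\delta\kappa\le(\delta+\kappa)^2$. This covers all $\delta\ge6\kappa$, and hence the large dual balls used to make the approximation error small. In general, the printed bound fails.

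**Proposition 1.** *There are an instance satisfying Assumptions 1 and 2, with $\delta=\kappa=\gamma=1$, and a horizon $t$ for which (4) is false when $\mathcal C_*$ is replaced by $\mathcal C(\delta,\kappa)$.*

The original statement writes the steps as $\gamma_t=\gamma/\sqrt t$. We read this as a constant step over a run of length $t$, as in Appendix B of that paper. For the decreasing steps $\gamma_i=\gamma/\sqrt i$, inequality (3) gives $O(\log t/\sqrt t)$, and the logarithm cannot be removed.

**Proposition 2.** *There is an instance satisfying Assumptions 1 and 2 on which the steps $\gamma_i=1/\sqrt i$ give $\mathbb E[\epsilon_{\rm gap}(\bar f_t,\bar u_t)]\ge\log t/(4\sqrt t)$ for all $t$.*

Both propositions are proved in Appendix C.

**Remark.** With the best $\gamma$, the bound (4) equals $2\sqrt{(2D_{\mathcal F}^2+4\delta)\,\mathcal C_*/t}$. For large $\delta$, with the other constants fixed, this is $O(\delta/\sqrt t)$. The original analysis gives $O(\delta^{3/2}/\sqrt t)$.

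## 4 Conclusion

Measuring the distance to the forecast of the best response turns the duality gap analysis into the ordinary SGD calculation. For Embedding-SGD this gives a self-contained proof of the convergence theorem, under the original assumptions, for arbitrary deterministic steps and with a better dependence on the dual radius.

# Appendix

## A The Martingale Comparator

**Proof of Lemma 1.** Let $m_i=\mathbb E[w\mid\mathcal A_{i-1}]$ and $r_i=m_{i+1}-m_i$. Since $m_{i+1}\in W$,

$$\|w_{i+1}-m_{i+1}\|^2\le\|(w_i-m_i)-(\gamma_iG_i+r_i)\|^2.$$

The first bracket is $\mathcal A_{i-1}$-measurable, and the second has conditional mean $\gamma_ig_i$. Also $\mathbb E\langle g_i,m_i\rangle=\mathbb E\langle g_i,w\rangle$, because $g_i$ is $\mathcal A_{i-1}$-measurable. Expanding the square therefore gives

$$\mathbb E\|w_{i+1}-m_{i+1}\|^2\le\mathbb E\|w_i-m_i\|^2-2\gamma_i\,\mathbb E\langle g_i,w_i-w\rangle+\mathbb E\|\gamma_iG_i+r_i\|^2.$$

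The last term is at most $(1+1/\theta)\gamma_i^2\,\mathbb E\|G_i\|^2+(1+\theta)\mathbb E\|r_i\|^2$. Sum over $i$, and use $m_1=\mathbb Ew$ and $\sum_i\mathbb E\|r_i\|^2=\operatorname{Var}(w)$. ∎

## B Convergence Analysis

**Proof of Theorem 1.** Let $\mathcal A_i$ be generated by the first $i$ samples, and put $S=\sum_{i\le t}\gamma_i$ and $Q=\sum_{i\le t}\gamma_i^2$. We have $\|\phi\|^2\le\kappa$ and $u_i(x,y)^2\le\delta\kappa$. With $(a-b)^2\le3a^2+\frac32b^2$, Assumption 1 gives

$$\mathbb E\|G_i\|^2\le\delta\kappa\,C_{\mathcal F},\qquad\mathbb E\|G_i'\|^2\le\tfrac32\kappa(2M_{\mathcal F}+c_\ell).$$

Fix $\varepsilon>0$, and let $(f,u)$ be the first pair in a fixed dense sequence of $\mathcal F\times\mathcal H^\delta$ that attains $\epsilon_{\rm gap}(\bar f_t,\bar u_t)$ to within $\varepsilon$. Such a pair exists because $\Phi$ has bounded subgradients and so is continuous. It is $\mathcal A_t$-measurable.

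The conditional means $g_i$ and $g_i'$ of $G_i$ and $G_i'$ are subgradients of $\Phi(\cdot,u_i)$ at $f_i$ and of $-\Phi(f_i,\cdot)$ at $u_i$. As $\Phi$ is convex-concave,

$$S(\epsilon_{\rm gap}-\varepsilon)\le\sum_i\gamma_i\big[\Phi(f_i,u)-\Phi(f,u_i)\big]\le\sum_i\gamma_i\langle g_i,f_i-f\rangle+\sum_i\gamma_i\langle g_i',u_i-u\rangle.$$

Apply Lemma 1 to the two sums on the right.

- For the first, take $\theta=1$. Since $\|f_1-\mathbb Ef\|^2+2\operatorname{Var}(f)\le2\,\mathbb E\|f_1-f\|^2\le4D_{\mathcal F}^2$, its expectation is at most $2D_{\mathcal F}^2+\delta\kappa\,C_{\mathcal F}Q$.
- For the second, take $\theta=3$. Since $\|u_1-\mathbb Eu\|^2+4\operatorname{Var}(u)\le4\delta+4\delta$, its expectation is at most $4\delta+\kappa(2M_{\mathcal F}+c_\ell)Q$.

Adding and letting $\varepsilon\to0$ proves (3). For (4), substitute $S=\gamma\sqrt t$ and $Q=\gamma^2$. ∎

## C Counterexamples

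### C.1 The printed constant

**Proof of Proposition 1.** In the instance below, rare samples move $f$ far along new orthogonal directions. The dual player undoes each move, and in doing so accumulates a large gap.

**The instance.** Put

$$a=20,\quad R=21,\quad b=\tfrac1{40},\quad\beta=0.99\,b,\quad\lambda=\frac a{b-\beta},\quad\eta=\frac1{\sqrt t}.$$

We take a dimension $d$ large, and then $t$ large in terms of $d$. In particular $t\ge4d$ and $\eta\lambda\le1$.

Let $y=x\in\{0,\dots,d\}$. With probability $4/t$, $x=0$ and $z$ is uniform on $\{1,\dots,d\}$. For each $j\ge1$, with probability $q=(1-4/t)/d$, we have $x=z=j$. Let $\mathcal F$ be the centered ball of radius $R$ in $\mathbb R^d$, with coordinates $f^j$, and set

$$\psi(z,0)=\frac{a}{0.9\,\eta}\,e_z,\qquad\psi(z,j)=e_z\ \ (j\ge1),\qquad\ell_y^*(v)=h(v):=\frac\lambda2(v-\beta)_+^2.$$

Let $k$ be the Kronecker kernel, which is universal on a finite set, and abbreviate $u(j,j)$ to $u(j)$. Start at $f_1=0$, with $u_1(0)=-0.9$ and $u_1=0$ elsewhere.

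We have $2D_{\mathcal F}^2=R^2$. The assumptions hold with $C_{\mathcal F}=4a^2/0.81+1$, $M_{\mathcal F}=R^2C_{\mathcal F}/d$ and $c_\ell=\lambda^2/d$. For large $d$, the printed bound therefore asserts that

$$\sqrt t\ \mathbb E[\epsilon_{\rm gap}]\le R^2+4+\tfrac12C_{\mathcal F}+O(1/d)<1434.\tag{5}$$

**One coordinate.** Call a sample with $x=0$ and $z=j$ a *kick* of $j$, and a sample with $x=j\ge1$ a *visit* to $j$. Ignore the projections for now. If $f^j=0$ and $u(0)=-0.9$, a kick sets $f^j=a$ and changes nothing else. A visit applies to $(f^j,u(j))$ the map

$$T(p,v)=\big(p-\eta v,\ v-\eta h'(v)+\eta p\big),$$

which fixes $(0,0)$. Let $(p_n,v_n)=T^n(a,0)$, and let $n_0$ be the first index with $p_{n_0}<b$.

The map $v\mapsto v-\eta h'(v)$ is nondecreasing, fixes every $v\le\beta$, and sends $b$ to $b-\eta a$. By induction, for $n\le n_0$ the sequence $p_n$ is nonincreasing and $\min(n\eta b,\beta)\le v_n\le b$. Hence $n_0=O(\sqrt t)$ and $p_{n_0},v_{n_0}\in[0,b]$.

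Next, $h'(v)^2\le\lambda vh'(v)$ and $\eta\lambda\le1$ give

$$\|T(p,v)\|^2=p^2+v^2-2\eta vh'(v)+\eta^2\big[v^2+(p-h'(v))^2\big]\le(1+2\eta^2)(p^2+v^2).$$

So for $n_0\le n\le t$ we have $p_n^2+v_n^2\le2b^2\exp(2)<0.01$, and thus $|p_n|,|v_n|\le0.1$.

For $s<n_0$ we have $b\eta p_s\ge p_s(p_s-p_{s+1})\ge\frac12(p_s^2-p_{s+1}^2)$. For $s\ge n_0$ we use $\eta p_s\ge v_{s+1}-v_s$. Summing, for $n_0\le n\le t$,

$$\eta\sum_{s<n}p_s\ge\frac{a^2}{2b}-1,\qquad\eta\sum_{s<n}v_s=a-p_n\ge a-1.\tag{6}$$

**A typical run.** Let $K$ be the number of kicks. As $t\to\infty$, its law tends to Poisson(4). Call a run *good* if:

1. $K\le16$;
2. the kicked coordinates are distinct;
3. each kick of a coordinate is followed by at least $n_0$ visits to it before the next kick or the end of the run.

Condition 2 fails with probability at most $8/d$. Condition 3 fails with probability $o(1)$ as $t\to\infty$. Indeed, the expected number of kicks lying within $\lceil t^{3/4}\rceil$ steps of another kick or of the end is $O(t^{-1/4})$. Moreover, a window of that length contains $n_0=O(\sqrt t)$ visits to a given coordinate with probability tending to one, by Chebyshev's inequality.

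In a good run without projections, at most one coordinate of $f_i$ exceeds $0.1$ in absolute value at any time. Thus $\|f_i\|^2\le a^2+0.16<R^2$ and $\|u_i\|^2\le0.81+0.16<1$ throughout. So the projections are inactive, and (6) applies to the visits that follow each kick.

**The gap.** Define $\zeta,\zeta'\in\mathbb R^d$ by

$$\zeta_j=\eta\sum_{i\le t}(q-\mathbf 1_{x_i=j})f_i^j,\qquad\zeta_j'=\eta\sum_{i\le t}(q-\mathbf 1_{x_i=j})u_i(j).$$

These are sums of martingale differences, so $\mathbb E\|\zeta\|^2\le R^2/d$ and $\mathbb E\|\zeta'\|^2\le1/d$.

In a good run, let $J$ be the set of kicked coordinates. Test (2) with $u=\beta\mathbf 1_J$ and $f=-R\,\mathbf 1_J/\sqrt K$, taking $f=0$ and omitting the sums over $J$ if $K=0$. Since $h\ge0$ and $h(0)=h(\beta)=0$, (6) gives

$$\begin{aligned}
\sqrt t\,\epsilon_{\rm gap}&\ge\beta\sum_{j\in J}\eta q\sum_{i\le t}f_i^j+\frac R{\sqrt K}\sum_{j\in J}\eta q\sum_{i\le t}u_i(j)-\frac{4aR\sqrt K}d\\
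&\ge a^2\big(0.495K+\sqrt K\big)-5-\|\zeta\|-R\|\zeta'\|-\frac{16aR}d.
\end{aligned}$$

In every other run the gap is nonnegative. With $N\sim\text{Poisson}(4)$, it follows that

$$\liminf_{d\to\infty}\ \liminf_{t\to\infty}\ \sqrt t\ \mathbb E[\epsilon_{\rm gap}]\ge a^2\,\mathbb E\big[(0.495N+\sqrt N)\mathbf 1_{N\le16}\big]-5.$$

Hölder's inequality gives $\mathbb E\sqrt N\ge(\mathbb EN)^{3/2}/(\mathbb EN^2)^{1/2}=8/\sqrt{20}>1.78$. The truncation costs at most

$$\mathbb E[N\mathbf 1_{N>16}]=4\,\mathbb P(N\ge16)\le4\,\mathbb E[2^N]/2^{16}<0.01.$$

The lower bound is therefore at least $400\,(1.98+1.78-0.01)-5=1495$, which contradicts (5).

Finally, the loss can be made finite and continuously differentiable. Fix $d$ and $t$ as above, and replace $h(v)$ by $h(v)+\tau v^2/2$. There are finitely many sample paths, so the expected gap and the least admissible $c_\ell$ are continuous in $\tau$. The strict violation persists for small $\tau>0$. ∎

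### C.2 Decreasing step sizes

**Proof of Proposition 2.** Let $(x,y)$ be deterministic with $y=-2$, and take the squared loss, so that $\ell_y^*(u)=-2u+u^2/2$. Let $k=1$, $\delta=1$, $\mathcal F=[0,1]$ and $\psi(z,x)=z$, with $z$ uniform on $\{-1,3\}$. Start at $f_1=u_1=1$.

At $u_i=1$ the dual ascent direction is $f_iz_i+1\ge0$, so $u_i=1$ for all $i$. Hence

$$\epsilon_{\rm gap}\ge\Phi(\bar f_t,1)-\Phi(0,1)=\bar f_t.$$

Whenever $z_i=-1$ we have $f_{i+1}\ge\gamma_i\ge\gamma_{i+1}$. Thus $\mathbb Ef_i\ge\gamma_i/2$ for all $i$, and

$$\mathbb E\bar f_t\ge\frac{\sum_{i\le t}1/i}{2\sum_{i\le t}1/\sqrt i}\ge\frac{\log t}{4\sqrt t}.\qquad∎$$
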